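# What Is a Global Workspace Worth? A Depth-Free Limit on Long-Range Interplay in Transductive GNNs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A global workspace lets the test nodes of a graph neural network (GNN) use information from beyond their receptive fields. We determine what such a memory can achieve in the sparse contextual stochastic block model, for any average degree, number of classes and feature distribution, under homophily or heterophily. The workspace may be written by an unrestricted procedure that knows every label. We prove that, as $\varepsilon\to0$, the best accuracy obtainable with $\varepsilon n$ bits of workspace, optimized over all depths, equals the accuracy of belief propagation with infinitesimally more random training labels. The upper bound has the form of a PAC-Bayesian bound whose constant depends on neither depth nor width. Consequently a sublinear workspace cannot remove structure imbalance, and crossing the hard phase of the block model takes linear memory.

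## 1 INTRODUCTION

In transductive node classification, test nodes far from the training set tend to be classified worse than nearby ones. Sun et al. (2024) attribute this *structure imbalance* to weak *interplay* between training and test nodes. Their remedy is a global workspace: a small memory that nodes write to and that is then broadcast to the whole graph. Their bound covers a simplified workspace, and they identify the data-dependent choice of its contents as an obstacle to going further. We therefore ask:

*How accurate can a GNN with a small workspace be, if the contents are chosen in the best possible way?*

At a single depth $L$, concentration gives an answer. On graphs of maximum degree $\Delta$, a workspace of $\varepsilon n$ bits gains at most $\Delta^{O(L)}\sqrt\varepsilon$ in accuracy. This bound is vacuous once $L\gg\log(1/\varepsilon)$, which is the regime in which a workspace could matter. A deep network can amplify a tiny hint into a constant gain, as it does with a few random labels above the Kesten–Stigum threshold. A well-designed hint might set off such a cascade where random labels fail. We prove that it cannot. Our contributions are as follows.

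- **A depth-free bound.** At every depth, $\varepsilon n$ bits of workspace are worth at most $\eta n$ random labels plus $C_\eta\sqrt\varepsilon$ in accuracy (Theorem 1).
- **The exact value of a small workspace.** It is the right limit of the accuracy of belief propagation as a function of the label rate (Theorem 2).
- **Consequences.** We obtain limits on correcting structure imbalance and on selecting training nodes, and a linear memory lower bound (Corollaries 1–3).

## 2 THE VALUE OF A GLOBAL WORKSPACE

### 2.1 PRELIMINARIES

**Data.** The nodes $1,\dots,n$ have i.i.d. labels $y_v\in[K]$ with law $\pi$, where every $\pi_a>0$. Each pair $uv$ is an edge independently with probability $c_{y_uy_v}/n$, where $c$ is any symmetric matrix with positive entries. Each node draws a feature from an arbitrary law depending on its label, and is a training node independently with probability $p\in[0,1)$. The input $X_v\sim P(\cdot|y_v)$ consists of the feature and, for a training node, the label. These parameters do not depend on $n$. The instance is $\mathcal D=(G,y,X)$.

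**Networks.** A *workspace of size $B$* is any random variable $W$ with mutual information $I(W;\mathcal D)\le B$, in nats. A *depth-$L$ network* predicts $y_v$ by an arbitrary function of $W$ and of the radius-$L$ ball around $v$, including the indices and inputs of its nodes. Define

$$\mathrm{Acc}(p,\varepsilon)=\sup_{L}\ \limsup_{n\to\infty}\ \sup_{\substack{\text{depth-}L\text{ networks}\\ B\le\varepsilon n}}\ \mathbb E\Big[\frac1n\sum_v\mathbf 1\{\hat y_v=y_v\}\Big].$$

Training labels can be copied, so the best test accuracy is $(\mathrm{Acc}-p)/(1-p)$.

A string of $b$ bits has size at most $b\ln2$. Repeated reading and writing is covered by concatenating all memory states into $W$. Trained weights can be included in the same way, whatever the training algorithm.

**Benchmark.** Balls in $G$ converge in law to those of a multitype Poisson tree, in which a node of class $a$ has $\mathrm{Poisson}(\pi_bc_{ab})$ children of class $b$. Let $A_{\rm BP}(p)$ be the Bayes accuracy for the root label given this tree and all its inputs. Belief propagation (BP) approaches it as the depth grows, without any workspace. The function $A_{\rm BP}$ is nondecreasing.

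### 2.2 MAIN RESULTS

**Theorem 1 (Depth-free bound for GNNs with a global workspace)** *For every $\eta\in(0,1-p]$ there is a constant $C$, depending only on $\eta$ and the data model, such that for all $\varepsilon\ge0$,*

$$\mathrm{Acc}(p,\varepsilon)\le A_{\rm BP}(p+\eta)+C\sqrt\varepsilon .$$

**Theorem 2 (Exact value of a sublinear workspace)** *For every $p\in[0,1)$,*

$$\lim_{\varepsilon\downarrow0}\mathrm{Acc}(p,\varepsilon)=\lim_{p'\downarrow p}A_{\rm BP}(p').$$

*For all but countably many $p$, this equals $A_{\rm BP}(p)$.*

The depth is optimized before $\varepsilon$ tends to zero. The shift from $p$ to $p+\eta$ is necessary: for two symmetric classes above the Kesten–Stigum threshold, $A_{\rm BP}$ jumps at $p=0$ (Kanade et al., 2014).

**Proof outline.** A counting argument shows that the neighbors of a node behave like independent interactive partners, with an error that does not grow with the number of rounds. This alone is insufficient, since the error could be amplified in each round. We therefore simulate every partner *exactly*, using a tree observation with a few extra labels. Those labels absorb all small deviations. A large deviation fades along a path unless it meets another one, and such meetings cannot sustain themselves because small subgraphs of $G$ are nearly forests.

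## 3 CONCLUSION

In the sparse block model, the best use of a sublinear workspace is to imitate a slightly larger random training set. The result has three limitations. The depth is arbitrary but fixed as $n\to\infty$; some restriction is needed, since depth beyond the diameter sees a whole component. The entries of $c$ must be positive. Finally, our constant $C$ is very large for small $\eta$.

## A RELATED WORKS

**Global memory in GNNs.** Sun et al. (2024) propose the workspace studied here. Shirzad & Sutherland (2026) observe that on a fixed graph a shared memory is a constant at test time, which matches our treatment of memory and weights as one variable. Marcoccia (2026) proves a capacity bound for an exact routing task by counting transcripts. Local decoders that share a short string also appear in the common-bits model of Valiant (1977). These works do not determine the statistical accuracy attainable with a given memory.

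**Local algorithms on block models.** Kanade et al. (2014), Mossel & Xu (2016) and Caltagirone et al. (2018) study local inference with side information. Baranwal et al. (2023) study locally optimal message passing in the contextual model, and Baranwal (2026) studies the value of its depth. In these works the side information is drawn independently at each node. Ours is an arbitrary function of the entire instance.

**Hard phases.** Decelle et al. (2011) and Zhang et al. (2014) predict regimes in which BP is suboptimal and doing better is exponentially costly. Banks et al. (2016) prove that exhaustive search succeeds in part of such a regime. Theorem 1 unconditionally rules out one family of exponential-time methods: those that search over $e^{\varepsilon n}$ local decoders, for small $\varepsilon$.

**Techniques.** Our change of measure is the usual one in PAC-Bayesian analysis (McAllester, 1999; Xu & Raginsky, 2017). The count in Lemma 6 is the one behind the $f$-invariant of Bowen (2010) and the neighborhood entropy of Bordenave & Caputo (2015). We split it over rounds as in directed information (Massey, 1990). Comparing BP messages by channel degradation is standard (Richardson & Urbanke, 2008). The main new step is the interactive simulation in Lemma 8.

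## B PROOFS IN SECTION 2

We begin with five standard tools.

**Lemma 1 (Change of measure)** *If $\Phi$ is bounded, then $\mathbb E\,\Phi(W,\mathcal D)\le I(W;\mathcal D)+\ln\sup_w\mathbb E\,e^{\Phi(w,\mathcal D)}$.*

**Lemma 2 (Permanent bound (Brègman, 1973))** *A square $0/1$ matrix with positive row sums $r_i$ has permanent at most $\prod_i(r_i!)^{1/r_i}$.*

The *Hilbert distance* between nonnegative vectors $u,v$ with the same support is $\max_a\ln(u_a/v_a)-\min_a\ln(u_a/v_a)$, taken over that support. It is infinite if the supports differ.

**Lemma 3 (Projective contraction (Birkhoff, 1957))** *Let $H$ be a positive matrix with $H_{ab}H_{a'b'}\le e^RH_{ab'}H_{a'b}$ for all indices, and let $\kappa=\tanh(R/4)$. If nonzero vectors $u,v\ge0$ are at Hilbert distance at most $\ell$, then $Hu,Hv$ are at distance at most $\min(R,\kappa\ell)$.*

For channels whose input is a label, write $Q'\preceq Q$ if $Q'$ can be obtained from $Q$ by randomly post-processing its output.

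**Lemma 4 (Completion)** *Suppose some outputs of $Q$ reveal the label. Suppose also that a post-processing of the other outputs gives a measure at most $Q'(\cdot|a)$ for each label $a$. Then $Q'\preceq Q$.*

*Proof.* When $a$ is revealed, sample from the normalized difference of the two measures. □

**Lemma 5 (Small subgraphs are nearly forests)** *For each $\zeta>0$ there is $\alpha>0$ such that, with probability tending to one, every set $F$ of at most $\alpha n$ edges of $G$ becomes a forest after removing at most $\zeta|F|+\sqrt n$ edges.*

*Proof.* The expected number of sets of $s\le2\alpha n$ nodes spanning more than $(1+\zeta/4)s$ edges is at most $\sum_s(en/s)^s(Cs/n)^{(1+\zeta/4)s}$. This is $o(1)$ for small $\alpha$. Also, with probability tending to one there are fewer than $\sqrt n$ cycles of length below $4/\zeta$. A component of $F$ with $s\ge4/\zeta$ nodes then needs at most $\zeta s/2$ removals. A smaller component needs at most one, and only if it contains a short cycle. □

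**Conventions.** Put

$$d_a=\sum_b\pi_bc_{ab},\qquad d=\sum_a\pi_ad_a,\qquad \pi^*_a=\frac{\pi_ad_a}{d},\qquad \psi_{ab}=\frac{d\,c_{ab}}{d_ad_b},\qquad M_{ab}=\psi_{ab}\pi^*_b .$$

Thus $M_{a\cdot}$ is the law of the label of a child of a node of class $a$. Let $C_\psi=\max\psi/\min\psi$. Fix $R>0$ and $\kappa<1$ as in Lemma 3 for $\psi$. They remain valid when rows or columns are rescaled or omitted.

In B.1–B.3, we take $\eta<1/2$ and assume that the inputs take finitely many values. Each input also contains a *tag*, which is uniform on a finite set and independent of everything else. Each node numbers its edges in uniformly random order, and these numbered ends are its *ports*.

Given a small $\xi>0$ and an integer $\Delta'$, let $\mathcal G$ be the set of instances such that:

1. all degrees are at most $\Delta'$;
2. each class $a$ has $(\pi_a\pm\xi)n$ nodes and $(\pi_ad_a\pm\xi)n$ ports;
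3. the conclusion of Lemma 5 holds for the value of $\zeta$ that Lemma 7 requires in B.3.

Constants $C$, including those in $O(\xi)$, may depend on the data model and $\eta$. **They never depend on $L$, $\xi$, $\Delta'$ or the tag set.** Terms $o(1)$ and $O(\ln n)$ refer to $n\to\infty$ with all other parameters fixed.

### B.1 NEIGHBORS BEHAVE LIKE INDEPENDENT STRATEGIES

Run the following protocol, which does not use node indices. In round $s=1,\dots,L$, each node sends through port $i$ the number $i$, its input $X$, its degree $k$, and all messages it received in earlier rounds.

The *transcript* of a port is $h=(m_1,m_1',\dots,m_L,m_L')$, listing the messages sent and received. Exchanging sent and received messages gives $\bar h$. The *view* of a node is $V=(X,k,h_1,\dots,h_k)$. We use the same notation for truncations to fewer rounds.

For a fixed instance, let $\nu$ be the empirical law of $(y,V)$ over nodes. Let $\rho$ be the empirical law of $(y,y',h)$ over ports, where $y'$ is the label at the other end. Let $\hat d=d+O(\xi)$ be the average degree.

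A *strategy* is a randomized rule for one end of an edge, whose message in each round depends only on earlier rounds. Its *weight* at $h$ is the probability that it sends the messages $m_s$ when fed the fixed messages $m'_s$. When two independent strategies interact, the probability of $h$ is the product of their weights at $h$ and $\bar h$.

The *empirical strategy* for label $a$ has weight

$$O(h|a)=\prod_s\rho(m_s\mid h_{<s},\,y=a),$$

with arbitrary conditional laws on null events. Set $O^{\rm in}(h|a)=\sum_bM_{ab}O(\bar h|b)$, and define the probability laws

$$\nu^\circ(a,V)=\nu_0(a,X,k)\prod_{i=1}^kO^{\rm in}(h_i|a),\qquad \rho^\circ(a,b,h)=\pi^*_a\pi^*_b\psi_{ab}\,O(h|a)\,O(\bar h|b),$$

where $\nu_0(a,X,k)=\pi_aP(X|a)e^{-d_a}d_a^k/k!$. Under $\nu^\circ$, a node runs the protocol against independent copies of the empirical strategy. Write

$$D_v=D_{KL}(\nu\|\nu^\circ),\qquad D_e=D_{KL}(\rho\|\rho^\circ),\qquad D=D_v+D_e .$$

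**Lemma 6 (Cost of dependence among neighbors)** *The probability that the instance lies in $\mathcal G$ and has given empirical laws $(\nu,\rho)$ is at most $\exp(-nD/C+C\xi n+O(\ln n))$.*

*Proof.* Let $N=\hat dn$, and let $H$ denote entropy. There are at most $e^{nH(\nu)}$ assignments of $(y,V)$ to the nodes. Given one, there are at most $e^{NH_\rho(y'|y,h)}$ assignments of $y'$ to the ports. A port in state $(a,b,h)$ must then be paired with one in state $(b,a,\bar h)$. By Stirling's formula the number of such pairings is at most

$$(N/e)^{N/2}\exp\big(-NH(\rho)/2+O(\ln n)\big).$$

Since $c_{ab}=d_ad_b\psi_{ab}/d$, each resulting instance in $\mathcal G$, with its port numbering, has probability at most

$$\prod_v\nu_0(y_v,X_v,k_v)\prod_{uv\in E}\psi_{y_uy_v}\cdot(dn)^{-N/2}\,e^{nd/2+O(\xi n)+O(1)} .$$

The total probability is therefore at most $\exp(-n\mathcal R+O(\xi n)+O(\ln n))$, where

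$$\mathcal R=-H(\nu)+\hat dH_\rho(y,h)-\tfrac{\hat d}2H(\rho)-\mathbb E_\nu\ln\nu_0-\tfrac{\hat d}2\mathbb E_\rho\ln\psi .$$

Let $D_1$ be the divergence between the $(y,h)$-marginals of $\rho$ and $\rho^\circ$. The latter marginal is $\pi^*OO^{\rm in}$. Since $\rho$ is invariant under reversing the edge,

$$\begin{aligned}D_v&=-H(\nu)-\mathbb E_\nu\ln\nu_0-\hat d\,\mathbb E_\rho\ln O^{\rm in},\\ D_e&=-H(\rho)-\mathbb E_\rho\ln\psi-2\,\mathbb E_\rho\ln(\pi^*O),\\ D_1&=-H_\rho(y,h)-\mathbb E_\rho\ln(\pi^*O)-\mathbb E_\rho\ln O^{\rm in}.\end{aligned}$$

Hence

$$\mathcal R=D_v+\tfrac{\hat d}2D_e-\hat dD_1.\tag{1}$$

Let $\iota_s(\cdot|h_{<s},a)$ be the conditional law of $m'_s$ under $O^{\rm in}$. In the chain rule for $D_1$, the sent messages contribute zero by the definition of $O$, and the label contributes $O(\xi)$. Thus

$$D_1=O(\xi)+\sum_s\mathbb E_\rho\,D_{KL}\big(\rho(m_s'|h_{<s},m_s,y)\,\|\,\iota_s\big).$$

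The divergence from a product law is at least the sum of the marginal divergences. The chain rule for $D_v$ therefore gives

$$D_v\ge\sum_s\mathbb E_\nu\sum_{i\le k}D_{KL}\big(\nu(m'_{i,s}|V_{<s},y)\,\|\,\iota_s(\cdot|h_{i,<s},y)\big).$$

The pair $(V_{<s},i)$ determines $(h_{i,<s},m_{i,s})$, so convexity yields $\hat dD_1\le D_v+O(\xi)$. Also $D_1\le D_e$. Combining these bounds with weights $3/4$ and $1/4$ in Eq. 1 gives $\mathcal R\ge D_v/4+\hat dD_e/4-O(\xi)$. □

### B.2 SPARSE DEVIATIONS DO NOT SPREAD

Fix $\Delta$ and $\tau>0$. If $v$ has degree at most $\Delta$, the *predecessors* of a directed edge $v\to w$ are the edges $u\to v$ with $u\ne w$. Otherwise the edge has no predecessors. Let $T\beta(e)$ be the sum of $\beta$ over the predecessors of $e$, divided by $2\Delta$. Then $\|T\|_{1\to1}\le1/2$.

**Lemma 7 (Stability on nearly acyclic graphs)** *There is $\zeta=\zeta(\Delta,\tau)>0$ with the following property. Let $G$ satisfy the conclusion of Lemma 5 for $\zeta$ and some $\alpha$. Let $\beta_t,u_t$ be nonnegative functions on its directed edges with $\beta_0=0$ and*

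$$\beta_{t+1}\le T\beta_t+\gamma_t+u_{t+1},\tag{2}$$

*where $\gamma_t(e)$ indicates that two predecessors of $e$ have $\beta_t\ge\tau$. There are $C,\omega>0$, depending only on $\Delta,\tau,\alpha$, such that if $\max_t\|u_t\|_1+\sqrt n\le U\le\omega n$, then $\max_t\|\beta_t\|_1\le CU$.*

*Proof.* Call $(e,t)$ *heavy* if $\beta_t(e)\ge\tau$. A *collision* at time $t$ is a node of degree at most $\Delta$ entered by two heavy edges. Let $N_t$ count the collisions, and let $N^*_t=\max_{s\le t}N_s$. Iterating Eq. 2 gives

$$\beta_t\le\sum_{j\ge0}T^ju_{t-j}+\sum_{j\ge0}T^j\gamma_{t-1-j},\qquad \tau N_t\le\|\beta_t\|_1\le2U+2\Delta N^*_{t-1}.\tag{3}$$

*Tracing collisions backward.* Fix a large integer $J$. Call a heavy pair $(e,t)$ a *source* if the first sum in Eq. 3 and the terms $j\ge J$ of the second add up to at least $\tau$ at $e$. There are at most $(2U+2^{1-J}\Delta N_t^*)/\tau$ sources at time $t$.

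For any other heavy pair, choose a nonbacktracking path $e_0,\dots,e_j=e$ with $j<J$ and $\gamma_{t-1-j}(e_0)=1$. The *origin* of the pair is the tail of $e_0$. Its *parents* are two heavy predecessors of $e_0$ at time $t-1-j$. A source has path $e$, origin the tail of $e$, and no parents.

Let $Y$ be the set of collisions at time $t$. Let $E_0$ contain two heavy pairs entering each node of $Y$, and let $E_{i+1}$ consist of the parents of $E_i$. The paths of $E_0,\dots,E_J$ use a set $F$ of at most $J2^{J+2}N_t$ edges. Suppose for now that $|F|\le\alpha n$.

Make $F$ a forest by cutting at most $\zeta|F|+\sqrt n$ edges at their midpoints, each cut creating two new leaves. Call a pair *terminal* if it is a source or its path was cut. In the latter case, move its origin to the new leaf that starts the last piece of its path. Redefine $E_{i+1}$, successively, to contain only the parents of nonterminal pairs in $E_i$.

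Let $\Sigma$ be the set of origins of terminal pairs, and $Z_i$ the set of origins of nonterminal pairs in $E_i$. All these pairs and origins occur within $2J^2$ steps before $t$, so

$$|\Sigma|\le CJ^2(U+2^{-J}N_t^*)+2\zeta|F|,\qquad |Z_J|\le2J^2N_t^* .\tag{4}$$

*Counting leaves.* Let $H_i$ be the subforest formed by $Y\cup\Sigma\cup Z_0\cup\dots\cup Z_i$ and all forest paths between its members. Let $l_i$ count its nodes of degree at most one.

A node of $Y$ has degree at least two in $H_0$. A node of $Z_i$ with $i<J$ has degree at least three in $H_{i+1}$: one direction follows its path forward, and two lead to the origins of its parents. So every node counted by $l_i$ lies in $\Sigma\cup Z_i$.

For $i<J$, each such node in $Z_i$ has two branches in $H_{i+1}$ leading away from $H_i$. All these branches are disjoint, and each contains a leaf. Therefore $l_i\le|\Sigma|+l_{i+1}/2$, while $l_J\le|\Sigma|+|Z_J|$. A forest has no more branch points than leaves, so

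$$|Z_0|\le l_1\le2|\Sigma|+2^{1-J}|Z_J|.$$

Each node of $Y$ lies on a path of length at most $2J$ between two members of $\Sigma\cup Z_0$. Regard these paths as edges of a graph on $\Sigma\cup Z_0$, and choose a spanning forest of it. Because paths in a forest are unique, the chosen paths cover all the others. Hence $N_t\le3J(|\Sigma|+|Z_0|)$.

*Conclusion.* Insert Eq. 4, choose $J$ large, and then choose $\zeta$ small. We obtain

$$N_t\le C'U+N_t^*/2\quad\text{whenever } J2^{J+2}N_t\le\alpha n .$$

If $N^*_{t-1}\le2C'U$, then Eq. 3 verifies this condition for small $\omega$, and so $N^*_t\le2C'U$. Induction and Eq. 3 finish the proof. □

### B.3 SIMULATING THE EMPIRICAL STRATEGY WITH EXTRA LABELS

Let $A^+$ be the Bayes accuracy on the Poisson tree when each label is additionally revealed with probability $2\eta$.

**Lemma 8 (Accuracy of a fixed instance)** *On every instance in $\mathcal G$, any predictor that is a function of the view $V$ is correct on at most a fraction $A^++C(\sqrt D+\xi)+o(1)$ of the nodes.*

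*Proof.* Put $\delta=\sqrt D+\xi$, and define $\sigma>0$ by $e^{-2\sigma}=1-\eta$. Choose $\Delta$ so that

$$\Pr(\mathrm{Poisson}(d_a)\ge\Delta)\le\eta e^{-d_a}\quad\text{for all }a.\tag{5}$$

**Step 1: an ideal sender.** Fix $t<L$. Let $\tilde O(\cdot|a)$ be the following strategy for $t+1$ rounds. Draw $X\sim P(\cdot|a)$, a degree $k\sim1+\mathrm{Poisson}(d_a)$, and a uniform port $i$ for the edge in question. Attach to every other port an independent *child*, which has a label $b\sim M_{a\cdot}$ and plays $O(\cdot|b)$ for $t$ rounds. Then run the protocol.

The last message sent determines $X,k,i$ and the earlier transcripts $h_j$ of the other ports. On transcripts consistent with the protocol,

$$\tilde O(h|a)=P(X|a)\frac{e^{-d_a}d_a^{k-1}}{k!}\prod_{j\ne i}O^{\rm in}(h_j|a).\tag{6}$$

A transcript ending with the message sent in round $t+1$ corresponds to a pair $(V,i)$, where $V$ is a $t$-round view. The triple $(a,V,i)$ has mass $\nu(a,V)/\hat d$ under $\rho$, and mass $\nu^\circ(a,V)/d$ under $\pi^*\tilde OO^{\rm in}$. By Cauchy–Schwarz and the bound of squared Hellinger distance by divergence,

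$$\sum k(\nu^\circ-\nu)_+\le2\Big(\sum k^2\nu^\circ\Big)^{1/2}\Big(\sum(\sqrt{\nu^\circ}-\sqrt\nu)^2\Big)^{1/2}\le C\sqrt D .$$

These two probability laws are thus within $C\delta$ in total variation. By Pinsker's inequality, $\rho$ is also within $\sqrt D$ of $\pi^*OO^{\rm in}$.

Let $\bar O=\sum_b\pi_b^*O(\cdot|b)$. The ratio $O^{\rm in}(h|a)/\bar O(\bar h)$ lies between $\min\psi$ and $\max\psi$. Hence, for each $a$, playing $\tilde O(\cdot|a)$ or $O(\cdot|a)$ against $\bar O$ gives transcript laws within $C\delta$.

Call $h$ *good* if $\tilde O(h'|a)\le e^\sigma O(h'|a)$ for all labels $a$ and all prefixes $h'$ of $h$. By stopping at the first violation for $a$, we see that $\tilde O(\cdot|a)$ produces one with probability at most $C\delta/(1-e^{-\sigma})$. At such a prefix $\tilde O(h'|a)>0$. If $k\le\Delta$, Eq. 6 then gives $\tilde O(h'|a')\le C\tilde O(h'|a)$ for every $a'$, because there are finitely many inputs and the tag factor cancels. So for every label, when $\tilde O$ plays against $\bar O$,

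$$\Pr(k\le\Delta\text{ and the transcript is not good})\le C\delta.\tag{7}$$

**Step 2: simulators.** Given a label $a$, a *simulator* first draws a seed $z\sim Q(\cdot|a)$. It then takes a sequence of actions, each of which is a message or a private note. A *record* $g$ lists its actions and received messages so far. Let $S(g|z,a)$ be the probability of those actions when the received messages are held fixed. We regard $S(g|z,\cdot)$ as a vector indexed by the labels with $Q(z|a)>0$, and consider only records for which this vector is nonzero.

A *level* is a function $\ell(z,g)\in[0,\infty]$ that starts at zero, changes only at actions, never decreases, and satisfies the following condition.

> **(L)** If $g^+$ extends $g$ by one action, then the vectors $S(\cdot|z,\cdot)$ of any two prefixes of $g^+$, including $g^+$ itself, are at Hilbert distance at most $\ell(z,g)$.

A simulator must thus raise its level *before* it uses more information about the label. At level zero, its record says nothing about the label beyond the seed.

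We construct inductively a $t$-round simulator whose messages have weight exactly $O(\cdot|a)$, and whose level is always zero or greater than $\sigma$. For $t=0$ it is trivial.

The seed channel $Q_{t+1}$ is defined as follows. Draw $X,k,i$ and the children's labels as in Step 1, and draw their seeds $z_j$ from $Q_t$. If $k>\Delta$, or if an independent coin of probability $\eta$ comes up heads, the seed is the label $a$ itself. Otherwise it is $z=(X,k,i,(z_j)_j)$.

**Step 3: the induction.** Consider a seed $z$ of the second kind.

*Compose.* Run the ideal sender, implementing each child by the $t$-round simulator and recording the children's actions as notes. Averaging over the children's labels gives

$$\tilde S(g|z,a)=\prod_j\frac{\sum_bM_{ab}Q_t(z_j|b)S(g_j|z_j,b)}{\sum_bM_{ab}Q_t(z_j|b)} .$$

By Lemma 3, the function $f=\sum_j\min(R,\kappa\,\ell(z_j,g_j))$ is a level for $\tilde S$.

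*Flatten.* Fix a label $a_0$ compatible with $z$. While $f\le\sigma$, choose the next action from its conditional law under $\tilde S(\cdot|z,a_0)$. Afterward, use its conditional law under $\tilde S(\cdot|z,a)$.

Let $g^*$ be the first prefix of $g$ with $f>\sigma$, or $g$ itself if there is none. The resulting weight is

$$S^\flat(g|z,a)=\frac{\tilde S(g^*|z,a_0)}{\tilde S(g^*|z,a)}\,\tilde S(g|z,a)\le e^\sigma\tilde S(g|z,a),\tag{8}$$

where the inequality is (L) applied to $g^*$ and the empty record. Up to $g^*$, the vector $S^\flat$ is constant in $a$. From $g^*$ on, it differs from $\tilde S$ by a fixed coordinatewise scaling, which preserves Hilbert distances. Therefore $f\mathbf 1\{f>\sigma\}$ is a level for $S^\flat$.

*Correct.* Follow $S^\flat$ unless the next message would make the transcript not good. In that case *abandon* the run: write a note instead of that message, and raise the level to $\infty$. The message is determined by the seed and the record, so (L) still holds.

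Let $\Lambda(h|a)$ be the total weight of runs that produce $h$ with a seed of the second kind and without abandoning. By Eq. 8,

$$\Lambda(h|a)\le(1-\eta)e^\sigma\,\tilde O(h|a)\,\mathbf 1\{h\text{ good}\}\le O(h|a).\tag{9}$$

Abandoned runs, and runs whose seed is the label, use the following residual rule. After transcript $h$, send $m$ with probability proportional to $O(hm|a)-\Lambda(hm|a)$.

If the total weight at $h$ is $O(h|a)$, then the weight using this rule at the next message is

$$O(h|a)-\sum_m\Lambda(hm|a)=\sum_m\big(O(hm|a)-\Lambda(hm|a)\big).$$

The total weight at $hm$ is therefore exactly $O(hm|a)$. Runs whose seed is the label keep level zero, since only one label is compatible with such a seed. This completes the construction.

**Step 4: positive levels stay rare.** Choose $q$ with $C_\psi\kappa^q\le1/(4\Delta)$, and put $\varphi(\ell)=\min(1,\kappa\ell/R)^q$. Draw a label from $\pi^*$ and feed the $t$-round simulator the received messages of $h$. Let $\beta_t(h)$ be the expected value of $\varphi$ at its final level, given that it sends the messages of $h$.

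If at most one child has positive level, then $\varphi(f)\le\kappa^q\sum_j\varphi(\ell_j)$. Since positive levels exceed $\sigma$, we have in all cases

$$\varphi(f)\le\kappa^q\sum_j\varphi(\ell_j)+\varphi(\sigma)^{-2}\sum_{j<j'}\varphi(\ell_j)\varphi(\ell_{j'}).$$

For the ideal sender, the children's labels, seeds and records are independent across children given $(a,h)$. Each child's conditional law has density at most $C_\psi$ with respect to the law defining $\beta_t(\bar h_j)$. Equations 8 and 9 therefore give

$$\beta_{t+1}(h)\le u_{t+1}(h)+\frac1{4\Delta}\sum_j\beta_t(\bar h_j)+\frac{C_\psi^2}{\varphi(\sigma)^2}\sum_{j<j'}\beta_t(\bar h_j)\beta_t(\bar h_{j'}).\tag{10}$$

Here $u_{t+1}(h)$ is the conditional probability of abandoning, and the sums are absent if $k>\Delta$.

Evaluate these functions on the transcripts of the actual directed edges of $G$, and put $\tau=\varphi(\sigma)^2/(4\Delta^2C_\psi^2)$. If at most one predecessor has $\beta_t\ge\tau$, the last term of Eq. 10 is at most $\frac1{4\Delta}\sum_j\beta_t(\bar h_j)$. Otherwise use $\beta_{t+1}\le1$. Thus Eq. 2 holds.

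By Eqs. 7 and 8, the mean of $u_t$ under the law $\bar O(h)\bar O(\bar h)$ is at most $C\delta$. The same holds under $\rho^\circ$, whose density with respect to that law is bounded, and hence under $\rho$. So $\|u_t\|_1\le C\delta n$ for every $t$.

We may assume that $\delta$ is below a small constant, since otherwise the lemma is trivial. Lemma 7 now gives

$$\|\beta_L\|_1\le C(\delta n+\sqrt n).\tag{11}$$

**Step 5: accuracy.** Replacing $\nu$ by $\nu^\circ$ changes the accuracy by at most $\sqrt D$. Under $\nu^\circ$, implement the neighbors by $L$-round simulators, and show the predictor their seeds and records as well. The probability that some final level is positive is at most

$$\mathbb E_{\nu^\circ}\min\Big(1,\ C\sum_i\beta_L(\bar h_i)\Big)\le\sqrt D+C\|\beta_L\|_1/n\le C\delta+o(1).$$

When all levels are zero, the posterior of the central label equals its posterior given only $X$, $k$ and the seeds. It remains to show that the Bayes accuracy from these is at most $A^+$.

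Define $Q'_t$ in the same way as $Q_t$, but with coin probability $2\eta$ and no rule for large degrees. We claim that $Q_t\preceq Q'_t$. Given an output of $Q'_{t+1}$ other than the label, first degrade the children's seeds by induction. Then, if $k>\Delta$, replace the output by the one with the same $X$ and no children. By Eq. 5 the resulting measure is at most $Q_{t+1}(\cdot|a)$, so Lemma 4 proves the claim.

Finally, $Q'_L$ can be generated from the tree observation with additional reveal probability $2\eta$. Tags and port numbers are independent noise. The accuracy from the seeds is thus at most $A^+$. □

### B.4 PROOF OF THEOREM 1

We prove the bound with $3\eta$ in place of $\eta$, where $p+3\eta\le1$.

**Reduction to finite inputs.** Let $\mu=\sum_aP(\cdot|a)$. Partition the input space into countably many cells, on each of which every density $dP(\cdot|a)/d\mu$ either vanishes or varies by a factor of at most $(1-\eta/2)^{-1}$. Take a finite family of cells. Let $P'$ output each cell $E$ of the family with probability $(1-\eta/2)P(E|a)$, and reveal the label otherwise.

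Sampling from $\mu$ conditioned on the reported cell and applying Lemma 4 shows that $P\preceq P'$.

In the other direction, $P'$ can be obtained from $P$ with additional reveal probability $\eta$. For each set of possible labels that occurs, fix one cell of positive measure with that set and include it in the family. Map an input to its own cell if that cell is in the family, and to the corresponding fixed cell otherwise. For a large enough family, the resulting measure is at most $P'(\cdot|a)$, and Lemma 4 applies.

Thus we can write $X_v$ as a function of $X_v'\sim P'$ and independent noise. Appending the noise to $W$ gives a workspace of size at most $\varepsilon n$ for the instance $(G,y,X')$. We may therefore assume finite inputs, with $A^+\le A_{\rm BP}(p+3\eta)$.

**Predictors without indices.** On $\mathcal G$, the pair $(\nu,\rho)$ takes polynomially many values. Let $\mathrm{Sc}$ count the correct predictions of a fixed function of the view. For $0<\theta\le1$, Lemmas 6 and 8 and the inequality $C\theta\sqrt D-D/C\le C'\theta^2$ give

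$$\ln\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\theta\,\mathrm{Sc}}\big]\le n(\theta A^++C\theta^2+C\xi)+o(n).\tag{12}$$

**Restoring node indices.** Fix a network and a value $w$ of its workspace. Divide the indices into $\chi$ nearly equal blocks, called colors. Call a node *regular* if its radius-$L$ ball is a tree whose nodes have distinct colors. Let $\mathrm{Sc}_w$ count the correctly classified regular nodes. We show that Eq. 12 also holds for $\mathrm{Sc}_w$, uniformly in $w$.

By exchangeability, the indices may be assigned through an independent uniform permutation. Condition on the instance, the colors, and all indices except those of one color. Each regular ball contains at most one node of that color. Hence $e^{\theta\mathrm{Sc}_w}$ is a constant times

$$\prod_{v\text{ of that color}}\phi_v(\text{index of }v),\qquad 1\le\phi_v\le\Gamma=\Gamma(L,\Delta').$$

This expression remains defined if indices repeat within a color. We make two replacements, one color at a time.

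First, replace the random bijection onto a block of size $s$ by independent draws from that block. The matrix $(\phi_v(i)/\Gamma)$ is the mean of a matrix with independent $0/1$ entries. Lemma 2 and $(r!)^{1/r}\le r/e+O(\ln s)$ for $r\le s$ give

$$\frac{\mathrm{perm}(\phi)}{s!}\le s^{O(\Gamma)}\prod_v\Big(\frac1s\sum_i\phi_v(i)\Big).$$

So this replacement lowers the logarithm of the exponential moment by at most $O(\ln n)$.

Second, replace the block by a pool of $r$ independent samples from it. The pool mean of each $\phi_v$ is unbiased, lies in $[1,\Gamma]$, and has variance at most $\Gamma^2/r$. Hence

$$\mathbb E_{\rm pool}\ln\frac{\text{pool mean of }\phi_v}{\text{block mean of }\phi_v}\ge-\frac{C_\Gamma}r .$$

The ratio of the new exponential moment to the old one is an average of the product of these ratios. The average is over the conditioned variables, under their law tilted by $\mathbf 1_{\mathcal G}e^{\theta\mathrm{Sc}_w}$, which does not depend on the pool. By Jensen's inequality, some pool lowers the logarithm by at most $C_\Gamma n/r$. Take $r$ so large that the total loss over all colors is at most $\xi n$.

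Lastly, the coloring is an i.i.d. uniform coloring conditioned on an event of probability $n^{-O(1)}$. Dropping this conditioning costs $O(\ln n)$. Each index is now a fixed function of a tag, namely a color and a position in its pool. At a regular node, the prediction is a function of the view. This proves Eq. 12 for $\mathrm{Sc}_w$.

**Removing the degree bound.** Fix $L$ and $\xi$. Obtain $\mathcal D'$ from $\mathcal D$ by deleting every edge at a node of degree above $\Delta'$. Let $\mathcal E$ be the event that $\mathcal D'\in\mathcal G$ and at most $\xi n$ edges were deleted.

Choose $\Delta'$ and then $\chi$ large. Then $\Pr(\mathcal E)\to1$, and in expectation all but $2\xi n$ nodes are regular in $\mathcal D'$ and have unchanged balls. For each instance $\mathcal D_0$, summing over the deleted edges gives

$$\Pr(\mathcal E,\ \mathcal D'=\mathcal D_0)\le\Pr(\mathcal D=\mathcal D_0)\sum_{j\le\xi n}\binom{n^2}{j}\Big(\frac Cn\Big)^j\le e^{Cn\xi\ln(1/\xi)}\Pr(\mathcal D=\mathcal D_0).$$

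**Change of measure.** Apply Lemma 1 to $\Phi=\theta\,\mathbf 1_{\mathcal E}\,\mathrm{Sc}_W(\mathcal D')$. The expected accuracy is at most

$$A^++C\theta+\frac{\varepsilon+C\xi\ln(1/\xi)}\theta+o(1).$$

Let $n\to\infty$ and then $\xi\to0$. For $0<\varepsilon\le1$, take $\theta=\sqrt\varepsilon$. The case $\varepsilon=0$ follows by monotonicity, and the case $\varepsilon>1$ is trivial. Since $C$ does not depend on $L$, the theorem follows. □

### B.5 PROOF OF THEOREM 2

For the upper bound, let $\varepsilon\downarrow0$ and then $\eta\downarrow0$ in Theorem 1.

For the lower bound, select each node independently with probability $\varepsilon/\ln K$, and store the selected nodes and their labels in $W$. The selection is independent of $\mathcal D$, so $I(W;\mathcal D)\le\varepsilon n$. Running BP to increasing depths gives

$$\mathrm{Acc}(p,\varepsilon)\ge A_{\rm BP}\big(p+(1-p)\varepsilon/\ln K\big).$$

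The last assertion holds because a monotone function has at most countably many jumps. □

## C STRUCTURE IMBALANCE UNDER A GLOBAL WORKSPACE

Fix $r\ge1$, and consider the group of test nodes at distance exactly $r$ from the training set. The group at distance greater than $r$ can be treated identically. Let $A_r$ be the probability that the root of the Poisson tree belongs to the group and is classified correctly by the Bayes rule.

**Corollary 1 (No distance group benefits)** *Suppose that $A_{\rm BP}$ is right-continuous at $p$. For each $\gamma>0$ there is $\varepsilon>0$ such that every network with workspace $\varepsilon n$, of any fixed depth, correctly classifies at most $(A_r+\gamma+o(1))n$ nodes of the group in expectation.*

*Proof.* Membership in the group is determined by the radius-$r$ ball. Use the given network on the group and BP of large depth elsewhere. A gain of $\gamma$ on the group would give $\mathrm{Acc}(p,\varepsilon)\ge A_{\rm BP}(p)+\gamma$, contradicting Theorem 2 for small $\varepsilon$. □

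**Corollary 2 (Selecting additional training nodes)** *Add $\delta n$ training nodes chosen by any rule, which may inspect the whole graph and all labels. At every fixed depth, the limiting accuracy is at most $A_{\rm BP}(p+\eta)+C\sqrt{\delta\ln(eK/\delta)}$.*

*Proof.* The chosen nodes and their labels take at most $(eK/\delta)^{\delta n}$ values. Apply Theorem 1. □

**Insights.**

- **Gains from a small workspace reflect a suboptimal local model.** In this data model, and outside countably many label rates, BP without a workspace does as well on every distance group.
- **Careful selection cannot start a cascade from a vanishing budget.** If a small random addition to the training set has little effect, so does every sufficiently small designed one.

## D FURTHER DISCUSSION ON THE HARD PHASE

Our bound does not merely reflect a lack of information in the data. Consider the symmetric model without features, with uniform $\pi$ and $c_{ab}=d(1-\lambda)+dK\lambda\mathbf 1\{a=b\}$. It is homophilic for $\lambda>0$ and heterophilic for $\lambda<0$.

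**Corollary 3 (Linear memory is necessary and sufficient)** *For each $K\ge11$ there are symmetric models of both kinds, and $\gamma>0$, such that for all sufficiently small $p>0$:*

1. *a workspace of size $n\ln K$, written from the observed data alone, gives accuracy at least $1/K+\gamma-o(1)$;*
2. *for some $\varepsilon>0$, we have $\mathrm{Acc}(p,\varepsilon)\le1/K+\gamma/2$.*

*Proof.* Banks et al. (2016) show that if

$$d>\frac{2K\ln K}{(1+(K-1)\lambda)\ln(1+(K-1)\lambda)+(K-1)(1-\lambda)\ln(1-\lambda)},$$

then exhaustive search finds, with high probability, a partition that agrees with the labels on a fraction $1/K+\gamma$ of the nodes for some $\gamma>0$, up to renaming the classes. As $\lambda\to0$, the right side is asymptotic to $4\ln K/((K-1)\lambda^2)$. For $K\ge11$ and small $\lambda$ of either sign, the condition is therefore compatible with $d\lambda^2<1$. Training labels at any positive rate identify an asymptotically best renaming. Storing the resulting predictions proves item 1.

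For item 2, by Theorem 1 it suffices to show that $A_{\rm BP}(p)\to1/K$ as $p\to0$. We use a second-moment argument in the spirit of Janson & Mossel (2004). Let $\mu_t$ be the root posterior at depth $t$, and let $x_t=\mathbb E\,\mathrm{Var}_\pi(K\mu_t)$.

Let $\mathbb E_0$ refer to the law in which the children's labels are independent of the root. The likelihood ratio for root label $a$ is $\Lambda_a=\prod_j(1+g_j(a))$, where $g_j=\lambda(K\mu_{t,j}-1)$. The number of children is Poisson, so

$$\mathbb E_0\Lambda_a\Lambda_b=\exp\big(d\,\mathbb E[g(a)g(b)]\big).$$

Let $\bar\Lambda$ be the mean of $\Lambda$ under $\pi$. Since $g$ has mean zero under $\pi$,

$$\mathbb E_0\mathrm{Var}_\pi(\Lambda)=d\lambda^2x_t+O(x_t^2),\qquad \mathbb E_0(\bar\Lambda-1)^2=O(x_t^2).$$

An unlabeled root contributes $\mathbb E_0[\mathrm{Var}_\pi(\Lambda)/\bar\Lambda]$ to $x_{t+1}$, and $\mathrm{Var}_\pi(\Lambda)\le K\bar\Lambda^2$. Splitting at $\bar\Lambda=1/(1+s)$ and using Chebyshev's inequality gives

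$$x_{t+1}\le Kp+(1+s)d\lambda^2x_t+C_sx_t^2,\qquad x_0\le Kp .$$

Choose $s>0$ with $(1+s)d\lambda^2<1$. For small $p$ we get $\sup_tx_t=O(p)$, and so $A_{\rm BP}(p)=1/K+O(\sqrt p)$. □
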